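# Exact Convergence Rates for the Spherical Harmonic Reconstruction of a Multivariate Stable Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $0<\alpha<2$, $D\ge2$ and $1\le p\le\infty$. On any bounded, uniformly nondegenerate family of $\alpha$-stable laws on $\mathbb R^D$ with a common shift, the $\mathbf L^p$ distance between densities is shown to be equivalent to a Besov norm, of order $-\alpha-D(1-1/p)$, of the difference of the spectral measures. This yields the exact worst-case error of the spherical harmonic reconstruction of Pivato and Seco, for smooth spectral densities and an exactly known characteristic function. A tapered version of the reconstruction has the optimal order among all methods that use as many linear measurements. For spectral measures that are not singular, the exact order of best approximation by finitely many atoms is also found.

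**Keywords:** *Multivariate Stable Distribution; Spectral Measure; Spherical Harmonic; Besov Space; Total Variation; Optimal Recovery.*

# Introduction

**Stable distributions** are the possible limits of normalized sums of independent, identically distributed random vectors. Outside the Gaussian case, such a law on $\mathbb R^D$ is specified, up to translation, by two objects:

- **The exponent** $\alpha\in(0,2)$, which says how heavy the tails are.
- **The spectral measure** $\Gamma$ on the unit sphere $\mathbb S=\mathbb S^{D-1}$, which says in which directions the tails lie.

The density seldom has a closed form, and in practice $\Gamma$ must be replaced by a finite approximation. One therefore needs to know how an error in $\Gamma$ affects the density.

Fix $D\ge2$ and $\alpha\in(0,2)$. A **measure** will mean a finite signed Borel measure $\mu$, with total variation $\|\mu\|$. Let $\mathfrak L$ be the uniform probability measure on $\mathbb S$, and identify a function $f$ on $\mathbb S$ with the measure $f\mathfrak L$. Put

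$$
\eta(z)=\begin{cases}-|z|^\alpha\big(1-\mathbf i\tan(\frac{\pi\alpha}2)\operatorname{sign}z\big)&\text{if }\alpha\ne1,\\ -|z|-\frac{2\mathbf i}\pi z\log|z|&\text{if }\alpha=1,\end{cases}
\qquad \Phi_\mu(\xi)=\int_{\mathbb S}\eta(\langle\xi,s\rangle)\,d\mu(s).
$$

**Theorem 1** *The $\alpha$-stable laws on $\mathbb R^D$ are those with characteristic function $\exp(\mathbf i\langle b,\xi\rangle+\Phi_\Gamma(\xi))$, where $b\in\mathbb R^D$ and $\Gamma\ge0$ is a measure on $\mathbb S$.*

**Proof:** See [15, Theorem 2.3.1]. □

For $K\ge1$, let $\mathcal M_K$ be the convex set of signed measures $\Gamma$ such that

$$
\|\Gamma\|\le K\qquad\text{and}\qquad \int_{\mathbb S}|\langle\xi,s\rangle|^\alpha\,d\Gamma(s)\ge \frac1K\quad\text{for all }\xi\in\mathbb S .
$$

Call $\Gamma$ **nondegenerate** if it lies in some $\mathcal M_K$. For $\Gamma\geq 0$, this says exactly that the stable law has a density. For nondegenerate $\Gamma$, let $F_{\Gamma,b}$ be the function with Fourier transform $\exp(\mathbf i\langle b,\xi\rangle+\Phi_\Gamma(\xi))$, and let $F_\Gamma=F_{\Gamma,0}$. Signed measures are needed because a truncated harmonic series can take negative values.

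Pivato and Seco [14] recover $\Gamma$ from the **spherical log-characteristic function** $\mathbf g=\Phi_\Gamma|_{\mathbb S}$. Let $P_k$ be the projection onto the spherical harmonics of degree $k$. Then $P_k\mathbf g=A_kP_k\Gamma$ for certain constants $A_k\ne0$ (Proposition 12), and their reconstruction is

$$
\gamma^{[n]}=\sum_{k=0}^nA_k^{-1}P_k\mathbf g,\qquad F^{[n]}=F_{\gamma^{[n]}}.
$$

Their main theorem states that if $\alpha\neq1$ and $\Gamma$ has a density in $\mathbf C^{2M}$, then $F^{[n]}\to F_\Gamma$ in every $\mathbf L^p$, with uniform error $\mathcal O(n^{-2M})$.

We determine the true size of this error by finding the norm on spectral measures that corresponds to the $\mathbf L^p$ norm on densities. Fix a smooth nonincreasing function $h$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define

$$
V_n=\sum_{k\ge0}h(k/n)P_k,\qquad W_0=V_1=P_0,\qquad W_j=V_{2^j}-V_{2^{j-1}}\quad(j\ge1).
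$$

For $p\in[1,\infty]$, let $q$ be the conjugate exponent, and set

$$
\beta=\alpha+\frac Dq,\qquad N_p(\mu)=\Big\|\big(2^{-j\beta}\|W_j\mu\|_p\big)_{j\ge0}\Big\|_{\ell^p}.
$$

This is the norm of the **Besov space** $B^{-\beta}_{p,p}(\mathbb S)$. Likewise, $\mu\in B^r_{p,\infty}$ means that $\sup_j2^{jr}\|W_j\mu\|_p<\infty$.

Our first main result is a two-sided estimate.

**Theorem 2** *For each $K\ge1$ there is $C=C(D,\alpha,h,K)$ such that, for all $p\in[1,\infty]$, all $\Gamma,\Gamma'\in\mathcal M_K$ and all $|b|,|b'|\le K$,*

$$
\frac1C\big(|b-b'|+N_p(\Gamma-\Gamma')\big)\ \le\ \|F_{\Gamma,b}-F_{\Gamma',b'}\|_p\ \le\ C\big(|b-b'|+N_p(\Gamma-\Gamma')\big).
$$

**Proof:** See §3. □

To state the consequences, we introduce the **tapered reconstruction**, which uses no more information than $\gamma^{[n]}$:

$$
\widetilde\gamma^{[n]}=\sum_{k=0}^n h(k/n)A_k^{-1}P_k\mathbf g,\qquad \widetilde F^{[n]}=F_{\widetilde\gamma^{[n]}}.
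$$

For $r>0$, let $\mathbf C^r$ be the space of $r$ times continuously differentiable functions on $\mathbb S$ (the Hölder space, if $r$ is not an integer). We norm it so that $\|f\|_\infty\le\|f\|_{\mathbf C^r}$ and $\|1\|_{\mathbf C^r}=1$. For $R\ge2$, let

$$
\mathcal G^r_R=\Big\{\gamma\ge0\ ;\ \|\gamma\|_{\mathbf C^r}\le R,\ \int\gamma\,d\mathfrak L\ge1/R\Big\}.
$$

Finally, let $S_n=\sum_{k\le n}P_k$, and let $\Lambda_{n,p}$ be the supremum of $\|S_nf\|_p$ over real $f$ with $\|f\|_\infty\le1$. We write $X\asymp Y$ when $X/Y$ stays between two positive constants.

**Theorem 3** *Let $p\in[1,\infty]$, let $\Gamma\ge0$ be nondegenerate, and let $F=F_\Gamma$. The following hold as $n,m\to\infty$.*

1. *Without any smoothness assumption, $\|F-\widetilde F^{[n]}\|_p=\mathcal O(n^{-\alpha-1/q})$. This is the exact order whenever $\Gamma$ has an atom.*

2. *Let $r>-\beta$. Then $\|F-\widetilde F^{[n]}\|_p=\mathcal O(n^{-r-\beta})$ if and only if $\Gamma\in B^r_{p,\infty}$.*

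3. *Let $r>0$ and $R\ge2$. Then*
$$
\sup_{\Gamma\in\mathcal G^r_R}\|F-\widetilde F^{[n]}\|_p\asymp n^{-r-\beta},\qquad \sup_{\Gamma\in\mathcal G^r_R}\|F-F^{[n]}\|_p\asymp\Lambda_{n,p}\,n^{-r-\beta}.
$$

4. *Any method that computes an approximation of $F$ from $m$ real linear functionals of $\Gamma$ has worst-case $\mathbf L^p$ error at least $c\,m^{-(r+\beta)/(D-1)}$ on $\mathcal G^r_R$. The tapered reconstruction attains this order.*

5. *The $\mathbf L^p$ distance from $F$ to the $\alpha$-stable densities whose spectral measure is supported on at most $m$ points is $\mathcal O(m^{-\beta/(D-1)})$. This is the exact order whenever $\Gamma$ is not singular relative to $\mathfrak L$.*

**Proof:** Theorem 13 gives Parts 1 and 2. Parts 3, 4 and 5 are Theorems 16, 15 and 17. □

For $\mathbf C^{2M}$ spectral densities, Part 3 gives these exact worst-case orders:

| | $p=1$ | $p=2$ | $p=\infty$ |
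|---|---|---|---|
| $F^{[n]}$ | $n^{-2M-\alpha}$ | $n^{-2M-\alpha-D/2}$ | $n^{-2M-\alpha-D/2-1}$ (times $\log n$ if $D=2$) |
| $\widetilde F^{[n]}$ | $n^{-2M-\alpha}$ | $n^{-2M-\alpha-D/2}$ | $n^{-2M-\alpha-D}$ |

Theorem 3 improves the theorem of [14] in three respects:

1. The bound $\mathcal O(n^{-2M})$ is improved by a power of $n$ in every $\mathbf L^p$, even for the original reconstruction. After tapering, no further improvement in order is possible.
2. The case $\alpha=1$ and singular spectral measures are covered, and the rate theorem has a converse.
3. Harmonics are proved to be more efficient than atoms. For a $\mathbf C^r$ spectral density, $m$ harmonic coefficients beat the best $m$ atoms by a factor of order at least $m^{r/(D-1)}$.

The upper bounds for $\widetilde F^{[n]}$ are also attained by true stable probability densities (Corollary 14). As in the theorem of [14], both $\alpha$ and $\mathbf g$ are taken as known. Sampling error is not treated.

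**Organization of this Paper:** §1 describes related results and the origins of our tools. §2 collects estimates for $V_n$ and $N_p$. §3 proves Theorem 2. §4 applies it to harmonic reconstruction, and §5 to approximation by atoms.

## 1 Summary of Related Work

Byczkowski, Nolan and Rajput [4] showed that a stable density can be uniformly approximated by stable densities with finitely supported spectral measures. This underlies the estimator of Nolan, Panorska and McCulloch [12]. Davydov and Paulauskas [8] and Davydov and Nagaev [7] gave quantitative upper bounds for the effect of changing the spectral measure. Nolan [11] bounded distances between stable densities in terms of the parameters of their one-dimensional projections. These papers are the closest precursors of the upper bounds in Theorem 2 and Theorem 3(5). We know of no earlier two-sided estimate in total variation or in the uniform norm for general spectral measures.

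Pivato and Seco [14] obtain their rate by bounding the uniform error of the density by the $\mathbf L^2$ error of the spectral density. That step ignores the smoothing in the map $\Gamma\mapsto F_\Gamma$, which Theorem 2 measures.

Chi [5] continued the harmonic approach. He evaluated the constants $A_k$, including those for $\alpha=1$, and derived series for stable densities. Our Proposition 12 is his calculation applied to measures, and is not new. Since $|A_k|\asymp k^{-\alpha-D/2}$, the case $p=2$, $b=b'$ of Theorem 2 can also be derived from his formulas and Plancherel's theorem. That argument does not reach other values of $p$. Recent statistical work includes Unnikrishnan's Bayesian treatment [18] of a parametric family of spectral measures.

Several of our tools are borrowed. Tapered kernels, and the description of Besov spaces through them, are developed in [3, 6, 10], and were used for spherical deconvolution in [9]. The lower bound in Theorem 2 uses Wiener's local inversion argument [19]. The extreme point argument in Theorem 15 is standard in the theory of widths [13]. Theorem 17 combines the adaptive partitions of Birman and Solomjak [1] with cellwise moment matching, which Bourgain and Lindenstrauss [2] used to approximate zonoids. For $\alpha=1$ and $p=2$, its exponent $(D+2)/(2D-2)$ is the one known from that problem.

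## 2 Localized Kernels and Besov Norms on Spheres

The letters $c,C$ denote positive constants. They may depend on $D,\alpha,h$, on orders of differentiation, and on $K,r,R$ where these occur. Unless stated otherwise, they do not depend on $p$ or on the measures involved. We fix

$$\ell=D+2,\qquad\text{so that}\qquad \alpha\le\beta<D+2<2\ell .$$

The spherical Laplacian is $\Delta_{\mathbb S}=\sum_{a<b}(x_a\partial_b-x_b\partial_a)^2$. The same formula lets it act on functions on $\mathbb R^D$. Its eigenvalue on harmonics of degree $k$ is $-k(k+D-2)$. We have $P_k\mu(x)=\int Z_k(\langle x,y\rangle)\,d\mu(y)$, where $Z_k$ is the zonal polynomial of degree $k$, and $Z_k(1)\asymp(1+k)^{D-2}$ [6, ch. 1].

**Theorem 4 (Localization)** *Let $a\in\mathbf C^\infty[0,\infty)$ be constant near $0$ and vanish on $[2,\infty)$. Put $L_n=\sum_ka(k/n)Z_k$. For all integers $i,\sigma\ge0$ and $n\geq1$,*

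$$|L_n^{(i)}(\cos\theta)|\le Cn^{D-1+2i}(1+n\theta)^{-\sigma}\qquad(0\le\theta\le\pi),$$

*where $C$ depends only on $D,i,\sigma$ and on bounds for finitely many derivatives of $a$.*

**Proof:** See [3, Lemma 3.3] or [6, §2.6]. □

For $x,y$ in the closed unit ball $\mathbb B$, put $\mathcal K_n(x,y)=L_n(1-\frac12|x-y|^2)$. On $\mathbb S\times\mathbb S$, this is the kernel of $\sum_k a(k/n)P_k$. By the chain rule, a derivative of order $d$ is a sum of terms $L_n^{(i)}\cdot\mathcal O(|x-y|^{2i-d})$ with $d/2\le i\le d$. Hence, for derivatives in either variable,

$$
|\partial^\nu\mathcal K_n(x,y)|\le C_{\nu,\sigma}\,n^{D-1+|\nu|}(1+n|x-y|)^{-\sigma}.\tag{1}
$$

In particular, (1) holds for the kernel of $V_n$, and for that of $W_j$ with $n=2^j$. Note that $V_n$ fixes polynomials of degree at most $n/2$. For $j\ge1$, $W_j$ involves only degrees $2^{j-2}<k<2^j$.

**Lemma 5** *Let $r>0$ and $i\geq 0$.*

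1. *$\|\Delta_{\mathbb S}^iV_nf\|_p\le Cn^{2i}\|f\|_p$ and $\|V_nf\|_{\mathbf C^r}\le Cn^r\|f\|_\infty$.*
2. *$\|V_n\mu\|_p\le Cn^{(D-1)/q}\|\mu\|$ and $\|V_nf\|_\infty\le Cn^{(D-1)/p}\|f\|_p$.*
3. *$\|f-V_nf\|_\infty\le Cn^{-r}\|f\|_{\mathbf C^r}$. Hence $\|W_jf\|_\infty\le C2^{-jr}\|f\|_{\mathbf C^r}$.*
4. *For $j\ge1$, $W_j\mu=\Delta_{\mathbb S}^\ell f_j$ for a polynomial $f_j$ with $\|f_j\|_p\le C4^{-j\ell}\|W_j\mu\|_p$.*

**Proof:** By (1), $\|\partial^\nu\mathcal K_n(x,\cdot)\|_p\le Cn^{|\nu|+(D-1)/q}$, and the same holds with the variables exchanged. Parts 1 and 2 follow from the inequalities of Schur, Minkowski and Hölder. For fractional $r$, interpolate between integer orders.

For Part 3, we may assume $n\ge2r$. Extend $f$ to $\mathbb B$ with comparable $\mathbf C^r$ norm. Its Taylor polynomial of degree $\lfloor r\rfloor$ at $x\in\mathbb S$ is fixed by $V_n$, and the remainder at $y$ is at most $C\|f\|_{\mathbf C^r}|x-y|^r$. Integrate this against (1).

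For Part 4, take $a_0\in\mathbf C_c^\infty(\frac18,2)$ equal to $1$ on $[\frac14,1]$, and put

$$a(t)=a_0(t)\big[-t\big(t+(D-2)2^{-j}\big)\big]^{-\ell},\qquad f_j=4^{-j\ell}\sum_ka(k/2^j)P_kW_j\mu.$$

Then $\Delta_{\mathbb S}^\ell f_j=W_j\mu$. The derivatives of $a$ are bounded uniformly in $j$, so (1) gives the estimate. □

By Part 2, $N_p(\mu)$ is finite for every measure $\mu$. For $u\in\mathbf C^\infty(\mathbb S)$ and real $n\ge1$, define

$$[u]_{n,q}=\|u\|_q+n^{-2\ell}\|\Delta_{\mathbb S}^\ell u\|_q.$$

**Lemma 6**

1. *For every measure $\mu$,*
$$\Big|\int u\,d\mu\Big|\le C[u]_{n,q}\sum_{j\ge0}\min\{1,(n2^{-j})^{2\ell}\}\|W_j\mu\|_p\le Cn^\beta[u]_{n,q}N_p(\mu).$$
2. *If $S_nf=0$, then $N_p(f)\le Cn^{-\beta}\|f\|_p$. If $f$ is a polynomial of degree at most $2n$, then $N_p(f)\ge cn^{-\beta}\|f\|_p$.*
3. *For every measure $\mu$,*
$$\sup_{2^j\ge4n}2^{-j\beta}\|W_j\mu\|_p\le N_p(\mu-V_n\mu)\le C\sum_{2^j>n/2}2^{-j\beta}\|W_j\mu\|_p.$$

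**Proof of Part 1:** Since $V_{2^j}u\to u$ uniformly, $\int u\,d\mu=\sum_j\int u\,W_j\mu\,d\mathfrak L$. The $j$th term is at most $\|u\|_q\|W_j\mu\|_p$ in absolute value. For $j\ge1$ it also equals $\int(\Delta_{\mathbb S}^\ell u)f_j\,d\mathfrak L$, with $f_j$ as in Lemma 5(4). This gives the first inequality. The second follows from $\|W_j\mu\|_p\le2^{j\beta}N_p(\mu)$.

**Proof of Part 2:** In the first case, $W_jf=0$ for $2^j\le n$, and $\|W_jf\|_p\le C\|f\|_p$ for all $j$. In the second case, $f=\sum_{2^j<8n}W_jf$, so $\|f\|_p\le Cn^\beta N_p(f)$.

**Proof of Part 3:** The function $W_j(\mu-V_n\mu)=(I-V_n)W_j\mu$ vanishes if $2^j\le n/2$, and equals $W_j\mu$ if $2^j\ge4n$. Its $\mathbf L^p$ norm is always at most $C\|W_j\mu\|_p$. □

## 3 The Distance between Two Stable Densities

On $\mathbb R^D$, we write $\widehat f(\xi)=\int e^{\mathbf i\langle\xi,x\rangle}f(x)\,dx$, and $\Delta$ is the Euclidean Laplacian. We use the Sobolev norm

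$$\|f\|_{\kappa,q}=\sum_{|\nu|\le\kappa}\|\partial^\nu f\|_q,\qquad\kappa=2\ell+2+D.$$

Fix a smooth radial function $\chi:\mathbb R^D\to[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\omega(x)=\chi(x)-\chi(2x)$, so that $\chi(x)+\sum_{i\ge1}\omega(2^{-i}x)=1$. Let $\chi_\lambda=\chi(\cdot/\lambda)$, and define $\varphi_\lambda$ by $\widehat{\varphi_\lambda}=\chi_\lambda$.

By the Lévy–Khintchine formula [16, Lemma 14.11], there are $c_\alpha>0$ and $d_\alpha\in\mathbb R$ such that

$$
\eta(z)=c_\alpha\int_0^\infty\big(e^{\mathbf izt}-1-\mathbf izt\mathbf 1_{t\le1}\big)\frac{dt}{t^{1+\alpha}}+\mathbf id_\alpha z.\tag{2}
$$

For a Schwartz function $\psi$, a vector $v\in\mathbb R^D$ and a measure $\mu$ on $\mathbb S$, define

$$
\mathcal R\psi(s)=c_\alpha\int_0^\infty\big(\psi(ts)-\psi(0)-t\mathbf 1_{t\le1}\langle s,\nabla\psi(0)\rangle\big)\frac{dt}{t^{1+\alpha}}+d_\alpha\langle s,\nabla\psi(0)\rangle,
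$$

$$
T_{v,\mu}\psi=\langle v,\nabla\psi(0)\rangle+\int_{\mathbb S}\mathcal R\psi\,d\mu .
$$

By (2), $T_{v,\mu}$ is the tempered distribution with Fourier transform $\mathbf i\langle v,\xi\rangle+\Phi_\mu(\xi)$.

We first compare $N_p(\mu)$ with the size of $T_{v,\mu}$. The idea is that a function which is smooth at unit scale in $\mathbb R^D$ can resolve harmonics of degree $2^j$ only at distance about $2^j$ or more from the origin.

**Proposition 7** *Let $T=T_{v,\mu}$.*

1. *$|T\psi|\le C\big(|v|+N_p(\mu)\big)\|\psi\|_{\kappa,q}$ for all $\psi\in\mathbf C_c^\infty(\mathbb R^D)$.*
2. *If $|T\psi|\le\delta\big(\|\psi\|_q+\|\Delta^\ell\psi\|_q\big)$ for all such $\psi$, then $|v|+N_p(\mu)\le C\delta$.*

**Proof of Part 1:** Put $\psi_0=\chi\psi$, and $\psi_i=\omega(2^{-i}\cdot)\psi$ for $i\geq1$. These are supported in $\Omega_0=\{|x|\le2\}$ and $\Omega_i=\{2^{i-1}\le|x|\le2^{i+1}\}$. Let $y_i=\sum_{|\nu|\le\kappa}\|\partial^\nu\psi\|_{\mathbf L^q(\Omega_i)}$. The sets $\Omega_i$ have bounded overlap, so $\|y\|_{\ell^q}\le C\|\psi\|_{\kappa,q}$.

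**Claim 1:** $[\mathcal R\psi_i]_{2^i,q}\le C2^{-i\beta}y_i$ *for all $i\geq0$.*

**Proof:** The operator $\mathcal R$ commutes with rotations, and therefore with $\Delta_{\mathbb S}$. So does multiplication by a radial function.

Let $i\ge1$, and let $f$ be supported in $\Omega_i$. Then $|\mathcal Rf(s)|$ is at most $C2^{-i\alpha}$ times the mean of $|f(ts)|$ over $t\in[2^{i-1},2^{i+1}]$. Jensen's inequality in polar coordinates gives

$$\|\mathcal Rf\|_q\le C2^{-i\alpha}2^{-iD/q}\|f\|_q=C2^{-i\beta}\|f\|_q.$$

Apply this to $\psi_i$ and $\Delta_{\mathbb S}^\ell\psi_i$, whose $\mathbf L^q$ norms are at most $y_i$ and $C4^{i\ell}y_i$.

For $i=0$, use $\|\mathcal Rf\|_\infty\le C\|f\|_{\mathbf C^2}$ together with $\|\psi_0\|_{\mathbf C^{2\ell+2}}\le Cy_0$. The latter follows from the inequality $\|f\|_\infty\le\|\partial_1\cdots\partial_Df\|_1$ for compactly supported $f$. □ [Claim 1]

Apply Lemma 6(1) to each $\mathcal R\psi_i$, with $n=2^i$. We get

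$$
\Big|\int\mathcal R\psi\,d\mu\Big|\le C\sum_{i,j\ge0}y_i\cdot\Big(2^{(j-i)\beta}\min\{1,2^{-2\ell(j-i)}\}\Big)\cdot2^{-j\beta}\|W_j\mu\|_p.
$$

The middle factor is summable over $j-i\in\mathbb Z$, uniformly in $p$. By Young's inequality, the double sum is at most $C\|y\|_{\ell^q}N_p(\mu)$. Finally, $|\langle v,\nabla\psi(0)\rangle|\le C|v|y_0$.

**Proof of Part 2:** Choose real functions $Y_j$ with $\|Y_j\|_q\le1$ and $\int Y_jW_j\mu\,d\mathfrak L=\|W_j\mu\|_p$. Put $U_j=W_jY_j$. By the symmetry of the kernel and Lemma 5(1),

$$
\int U_j\,d\mu=\|W_j\mu\|_p,\qquad\|\Delta_{\mathbb S}^iU_j\|_q\le C4^{ij}\quad(0\le i\le\ell).\tag{3}
$$

Fix $\vartheta\in\mathbf C_c^\infty(1,2)$ with $c_\alpha\int\vartheta(t)t^{-1-\alpha}dt=1$. For $t>0$ and $s\in\mathbb S$, define

$$\phi_j(ts)=2^{-jD/q}\,\vartheta(2^{-j}t)\,U_j(s).$$

These functions have disjoint supports, and $T\phi_j=2^{-j\beta}\|W_j\mu\|_p$.

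In polar coordinates, $\Delta=\partial_t^2+(D-1)t^{-1}\partial_t+t^{-2}\Delta_{\mathbb S}$. Hence there are fixed functions $\vartheta_i\in\mathbf C_c^\infty(1,2)$ with

$$\Delta^\ell\phi_j(ts)=2^{-jD/q}4^{-j\ell}\sum_{i=0}^\ell\vartheta_i(2^{-j}t)\,\Delta_{\mathbb S}^iU_j(s).$$

By (3), $\|\phi_j\|_q+\|\Delta^\ell\phi_j\|_q\le C$. Let $z$ be a finitely supported nonnegative sequence with $\|z\|_{\ell^q}\le1$. The hypothesis, applied to $\sum_jz_j\phi_j$, gives

$$\sum_jz_j2^{-j\beta}\|W_j\mu\|_p\le C\delta.$$

Taking the supremum over $z$ yields $N_p(\mu)\le C\delta$.

Now let $e\in\mathbb S$ and $\psi(x)=\langle e,x\rangle\chi(x)$. Then $\langle v,e\rangle=T\psi-T_{0,\mu}\psi$. Both terms are at most $C\delta$ in absolute value, the second by Part 1. So $|v|\le C\delta$. □

**Corollary 8** *If $\|H\|_{\kappa,1}<\infty$, then $\widehat T_{v,\mu}\widehat H$ is the Fourier transform of a function $T_{v,\mu}*H$ satisfying*

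$$\|T_{v,\mu}*H\|_p\le C\big(|v|+N_p(\mu)\big)\|H\|_{\kappa,1}.$$

*In particular, $\sup_{|\xi|\le1}|\Phi_\mu(\xi)|\le CN_1(\mu)$.*

**Proof:** First let $H,f\in\mathbf C_c^\infty$. Then $\int(T_{v,\mu}*H)f=T_{v,\mu}\psi$, where $\psi(y)=\int H(x-y)f(x)\,dx$. Since $\|\psi\|_{\kappa,q}\le\|H\|_{\kappa,1}\|f\|_q$, Proposition 7(1) and duality give the bound.

A general $H$ is a limit, in $\|\cdot\|_{\kappa,1}$, of functions $H_i\in\mathbf C_c^\infty$. Then $T_{v,\mu}*H_i$ is Cauchy in $\mathbf L^p$, and its Fourier transforms converge to $\widehat T_{v,\mu}\widehat H$ as tempered distributions.

For the last assertion, take $p=1$, $v=0$ and $H=\varphi_1$. □

Let $\mathcal F$ be the unital Banach algebra of Fourier transforms of complex measures on $\mathbb R^D$, normed by the total variation of the measure. Its norm dominates the supremum norm. It is unchanged by dilations and by multiplication by characters. Integration by parts shows that

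$$
\|a\|_{\mathcal F}\le C\|a\|_{\mathbf C^{D+1}}\qquad\text{if }\operatorname{supp}a\subset\{|\xi|\le2\}.\tag{4}
$$

**Lemma 9** *If $\Gamma\in\mathcal M_K$ and $b\in\mathbb R^D$, then $\|F_{\Gamma,b}\|_{\kappa,1}\le C$.*

**Proof:** We may take $b=0$. Split $\Phi_\Gamma=\Phi^\flat+\Phi^\sharp$, where

$$\Phi^\sharp(\xi)=c_\alpha\int_{\mathbb S}\int_\tau^\infty e^{\mathbf it\langle\xi,s\rangle}\frac{dt}{t^{1+\alpha}}\,d\Gamma(s).$$

Choose $\tau=\tau(\alpha,K)\ge1$ so large that $\|\Phi^\sharp\|_{\mathcal F}\le1/(16K)$. By (2), $\Phi^\flat$ is smooth, and each of its derivatives is bounded on $|\xi|\le2$, uniformly over $\mathcal M_K$. So (4) gives $\|\xi^\nu\chi e^{\Phi_\Gamma}\|_{\mathcal F}\le C$ for $|\nu|\le\kappa$.

On the support of $\omega$ we have $|\xi|\ge\frac12$. There $\operatorname{Re}\Phi_\Gamma\le-1/(4K)$, and thus $\operatorname{Re}\Phi^\flat\le-3/(16K)$. For $\lambda\ge1$, (4) now gives

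$$
\|\xi^\nu\omega e^{\lambda\Phi_\Gamma}\|_{\mathcal F}\le\|\xi^\nu\omega e^{\lambda\Phi^\flat}\|_{\mathcal F}\;e^{\lambda\|\Phi^\sharp\|_{\mathcal F}}\le C\lambda^{D+1}e^{-\lambda/(8K)}.
$$

The difference $\Phi_\Gamma(2^j\xi)-2^{j\alpha}\Phi_\Gamma(\xi)$ is a purely imaginary linear function of $\xi$, which vanishes unless $\alpha=1$. Therefore

$$\|\xi^\nu\omega(2^{-j}\xi)e^{\Phi_\Gamma(\xi)}\|_{\mathcal F}\le C\,2^{j|\nu|+j\alpha(D+1)}\exp\big(-2^{j\alpha}/(8K)\big).$$

Summing over $j\geq1$ shows that $\|\partial^\nu F_\Gamma\|_1\le C$. □

**Proof of Theorem 2:** Put $v=b-b'$, $\mu=\Gamma-\Gamma'$, $T=T_{v,\mu}$, $\Psi=\widehat T$ and $G=F_{\Gamma,b}-F_{\Gamma',b'}$. For $\theta\in[0,1]$, let

$$b_\theta=b'+\theta v,\qquad\Gamma_\theta=\Gamma'+\theta\mu\in\mathcal M_K,\qquad\Psi_\theta=\widehat T_{b_\theta,\Gamma_\theta}.$$

Then

$$
\widehat G=e^{\Psi_1}-e^{\Psi_0}=\Psi\int_0^1e^{\Psi_\theta}d\theta=\Psi\widehat H,\qquad\text{where } H=\int_0^1F_{\Gamma_\theta,b_\theta}\,d\theta.\tag{5}
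$$

By Lemma 9, $\|H\|_{\kappa,1}\le C$. Corollary 8 now gives the upper bound.

For the lower bound we must divide by $\widehat H$, which may have zeros. We divide only near the origin, and then use scaling to reach all frequencies. Let $\delta=\|G\|_p$ and $\rho(\lambda)=\|T*\varphi_\lambda\|_p$.

**Claim 1:** *There is $\epsilon=\epsilon(D,\alpha,K)>0$ such that $\rho(\lambda)\le C\delta$ for $0<\lambda\le\epsilon$.*

**Proof:** We have $\|\nabla^i\varphi_\lambda\|_1=\lambda^i\|\nabla^i\varphi_1\|_1$. In the definition of $\mathcal R$, use Taylor's formula to second order for $t\le1$, and to first order for $t>1$. This gives

$$
\|\chi_\lambda\Psi_\theta\|_{\mathcal F}=\|T_{b_\theta,\Gamma_\theta}*\varphi_\lambda\|_1\le C\Big(\lambda+\lambda^2+\int_1^\infty\min\{1,\lambda t\}\frac{dt}{t^{1+\alpha}}\Big).
$$

The right side tends to $0$ with $\lambda$. Choose $\epsilon$ so that it is at most $\frac14$ when $\lambda=2\epsilon$, and put

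$$E=\int_0^1\exp(\chi_{2\epsilon}\Psi_\theta)\,d\theta\in\mathcal F.$$

Then $\|E-1\|_{\mathcal F}\le e^{1/4}-1<\frac12$. So $E$ is invertible, with $\|E^{-1}\|_{\mathcal F}\le2$. Moreover, $E=\widehat H$ on $|\xi|\le2\epsilon$. For $\lambda\le\epsilon$, equation (5) therefore gives $\chi_\lambda\Psi=\chi_\lambda E^{-1}\widehat G$. Hence $\rho(\lambda)\le2\|\varphi_1\|_1\delta$. □ [Claim 1]

**Claim 2:** *Let $\lambda_j=2^j\epsilon$. Then $\rho(\lambda_j)\le C2^{j(D+3)}\delta$ for all $j\ge-1$.*

**Proof:** We have the identity

$$\Psi(\xi)=(2+2^\alpha)\Psi(\xi/2)-2^{1+\alpha}\Psi(\xi/4).$$

Indeed, it holds for functions homogeneous of degree $1$ or $\alpha$, and when $\alpha=1$ it also holds for $z\log|z|$.

Multiply the identity by $\chi_\lambda(\xi)$. The function $\chi_\lambda(\xi)\Psi(\xi/2)$ is the Fourier transform of $2^D(T*\varphi_{\lambda/2})(2x)$, whose $\mathbf L^p$ norm is $2^{D/q}\rho(\lambda/2)$. The other term is similar. Thus

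$$\rho(\lambda)\le6\cdot2^D\rho(\lambda/2)+8\cdot4^D\rho(\lambda/4).$$

Claim 1 covers $j=-1$ and $j=0$. The rest follows by induction with the same constant, because $\frac68+\frac8{64}<1$. □ [Claim 2]

**Claim 3:** $|T\psi|\le C\delta\big(\|\psi\|_q+\|\Delta^\ell\psi\|_q\big)$ *for all $\psi\in\mathbf C_c^\infty(\mathbb R^D)$.*

**Proof:** Put $\psi^0=\varphi_{\lambda_0}*\psi$, and $\psi^j=(\varphi_{\lambda_j}-\varphi_{\lambda_{j-1}})*\psi$ for $j\geq1$. Then $\psi=\sum_j\psi^j$ in the Schwartz space. We have $\psi^j=\varphi_{\lambda_{j+1}}*\psi^j$, and $\varphi_{\lambda_{j+1}}$ is even. So

$$|T\psi^j|=\Big|\int(T*\varphi_{\lambda_{j+1}})\,\psi^j\Big|\le\rho(\lambda_{j+1})\|\psi^j\|_q.$$

Clearly $\|\psi^0\|_q\le C\|\psi\|_q$. Since $|\xi|^{-2\ell}\omega(\xi)\in\mathcal F$, we also have $\|\psi^j\|_q\le C\lambda_j^{-2\ell}\|\Delta^\ell\psi\|_q$ for $j\ge1$. Sum over $j$, using Claim 2 and $2\ell>D+3$. □ [Claim 3]

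By Claim 3 and Proposition 7(2), $|v|+N_p(\mu)\le C\delta$. □

For $p=1$ and $\alpha\neq1$, the theorem can be stated without harmonics.

**Corollary 10 (Total Variation)** *If $\alpha\ne1$, then, uniformly over $\Gamma,\Gamma'\in\mathcal M_K$,*

$$\|F_\Gamma-F_{\Gamma'}\|_1\asymp\sup\Big\{\int u\,d(\Gamma-\Gamma')\ ;\ u\text{ real},\ \|u\|_{\mathbf C^\alpha}\le1\Big\}.$$

**Proof:** Let $\mu=\Gamma-\Gamma'$. We compare the supremum with $N_1(\mu)$. Since $\int u\,d\mu=\sum_{|i-j|\le1}\int W_iu\,W_j\mu\,d\mathfrak L$, Lemma 5(3) bounds it by $CN_1(\mu)$.

Conversely, take $U_j$ as in (3), with $q=\infty$, and let $u=\sum_{j\le J}2^{-j\alpha}U_j$. By Lemma 5(1), $\|U_j\|_{\mathbf C^i}\le C2^{ij}$ for $i=0,1,2$. To estimate an increment of $u$ (or of $\nabla u$, if $\alpha>1$) between $x$ and $y$, split the sum at $2^j=1/|x-y|$. Both parts are geometric series, and they give $\|u\|_{\mathbf C^\alpha}\le C$. Finally, $\int u\,d\mu\to N_1(\mu)$ as $J\to\infty$. □

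In particular, let $\alpha<1$, and let $\Gamma,\Gamma'\in\mathcal M_K$ be nonnegative with equal mass. By Kantorovich duality, the total variation distance between the two stable laws is comparable to the least cost of transporting $\Gamma$ to $\Gamma'$, with cost function $|s-s'|^\alpha$.

To apply Theorem 2, we need our approximations to remain uniformly nondegenerate.

**Lemma 11** *For $K'\ge2K$ there is $\epsilon_0>0$ with the following property. If $\Gamma\in\mathcal M_K$, $\|\Gamma'\|\le K'$, and $N_p(\Gamma-\Gamma')\le\epsilon_0$ for some $p$, then $\Gamma'\in\mathcal M_{K'}$.*

**Proof:** Let $\mu=\Gamma-\Gamma'$. Use $\|W_j\mu\|_1\le2^{j\beta}N_p(\mu)$ for $j\le J$, and $\|W_j\mu\|_1\le C\|\mu\|$ for $j>J$. By Corollary 8,

$$\sup_{\mathbb S}|\Phi_\mu|\le CN_1(\mu)\le C\big(2^{JD}\epsilon_0+2^{-J\alpha}K'\big).$$

Choose first $J$ and then $\epsilon_0$ to make this at most $1/(2K)$. □

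## 4 Deconvolution and Exact Convergence Rates

**Proposition 12 (Deconvolution [14, 5])** *There are nonzero constants $A_k$ such that $P_k(\Phi_\Gamma|_{\mathbb S})=A_kP_k\Gamma$ for every measure $\Gamma$ and every $k\ge0$. Consequently $\gamma^{[n]}=S_n\Gamma$ and $\widetilde\gamma^{[n]}=V_n\Gamma$.*

**Proof:** The Funk–Hecke formula and Fubini's theorem give the identity, with $A_k=\int\eta(s_1)Z_k(s_1)Z_k(1)^{-1}d\mathfrak L(s)$. Write $z!$ for Euler's gamma function at $z+1$. By [5, (3.10)–(3.12)], for $a>0$,

$$
w_k(a):=\int_{\mathbb S}|s_1|^a(\operatorname{sign}s_1)^k\frac{Z_k(s_1)}{Z_k(1)}\,d\mathfrak L(s)=\frac{(\frac D2-1)!\ a!}{2^a\,(\frac{a+k+D}2-1)!\ (\frac{a-k}2)!}.
$$

For even $k$, $A_k=-w_k(\alpha)$. For odd $k$ and $\alpha\ne1$, $A_k=\mathbf i\tan(\frac{\pi\alpha}2)w_k(\alpha)$. In both cases $(\alpha-k)/2$ is not an integer, so $A_k\ne0$.

For odd $k$ and $\alpha=1$, $A_k=-\frac{2\mathbf i}\pi w_k'(1)$. If $k\ge3$, then $w_k$ has a simple zero at $1$. If $k=1$, then $w_1'(1)=\int s_1^2\log|s_1|\,d\mathfrak L<0$. So again $A_k\neq0$. □

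**Theorem 13 (Direct and Inverse Estimates)** *Let $\Gamma\in\mathcal M_K$ be nonnegative, and let $F=F_\Gamma$. For $n\ge n_0(K)$, the function $\widetilde F^{[n]}$ is defined, and, uniformly in $\Gamma$,*

$$\|F-\widetilde F^{[n]}\|_p\asymp N_p(\Gamma-V_n\Gamma)\le Cn^{-\alpha-1/q}.\tag{6}$$

*If $\Gamma$ has an atom, the error is at least $c(\Gamma)n^{-\alpha-1/q}$ for large $n$. For $r>-\beta$, the error is $\mathcal O(n^{-r-\beta})$ if and only if $\Gamma\in B^r_{p,\infty}$.*

**Proof:** By Lemma 5(2), $\|V_n\Gamma\|_1\le C$ and $\|W_j\Gamma\|_p\le C2^{j(D-1)/q}$. Since $\beta-(D-1)/q=\alpha+1/q$, Lemma 6(3) gives the inequality in (6). By Lemma 11, the measures $V_n\Gamma$ lie in a fixed class $\mathcal M_{K'}$ once $n\ge n_0(K)$. Theorem 2 then gives the equivalence in (6).

Suppose $\Gamma\{x\}>0$. The kernel of $W_j$ at $(x,x)$ is

$$\sum_k\big(h(k/2^j)-h(2k/2^j)\big)Z_k(1)\ge c2^{j(D-1)},$$

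because the weights are nonnegative, and exceed $\frac12$ when $k/2^j$ is near $\frac12$. By (1) and dominated convergence, the set $\mathbb S\setminus\{x\}$ contributes $o(2^{j(D-1)})$ to $W_j\Gamma(x)$. Hence $\|W_j\Gamma\|_\infty\ge c(\Gamma)2^{j(D-1)}$ for large $j$. Since $W_j\Gamma=V_{2^{j+1}}W_j\Gamma$, Lemma 5(2) yields $\|W_j\Gamma\|_p\ge c(\Gamma)2^{j(D-1)/q}$. Now use the lower bound of Lemma 6(3), with $4n\le2^j<8n$.

If $\Gamma\in B^r_{p,\infty}$, the upper bound of Lemma 6(3) shows that the error is $\mathcal O(n^{-r-\beta})$. Conversely, if the error has this order, the lower bound with $n=2^{j-2}$ gives $\|W_j\Gamma\|_p=\mathcal O(2^{-jr})$. □

The function $\widetilde F^{[n]}$ need not be nonnegative. This can be repaired without any further information about $\Gamma$.

**Corollary 14 (Restoring Positivity)** *In the setting of Theorem 13, let $\Gamma_n^+$ minimize $N_p(\Gamma'-\widetilde\gamma^{[n]})$ over measures $\Gamma'\ge0$. For $n\ge n_1(K)$, $F_{\Gamma_n^+}$ is an $\alpha$-stable probability density, and*

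$$\|F-F_{\Gamma_n^+}\|_p\le C\|F-\widetilde F^{[n]}\|_p.$$

**Proof:** A minimizer exists, because $N_p$ is weak-$*$ lower semicontinuous and $|\mu(\mathbb S)|\le N_p(\mu)$. Since $\Gamma$ is a competitor, $N_p(\Gamma-\Gamma_n^+)\le2N_p(\Gamma-V_n\Gamma)$. This also bounds the mass of $\Gamma_n^+$. Apply Lemma 11, Theorem 2 and (6). □

We turn to the classes $\mathcal G^r_R$. Each lies in some $\mathcal M_K$. Indeed, for small $\epsilon=\epsilon(R)$, a band $\{s\,;\,|\langle\xi,s\rangle|<\epsilon\}$ has $\gamma$-mass at most $1/(2R)$. So its complement has $\gamma$-mass at least $1/(2R)$.

**Theorem 15 (A Lower Bound for All Methods)** *Let $r>0$, $R\geq2$ and $m\geq1$. For every linear map $\mathcal I:\mathbf C^r\to\mathbb R^m$ and every map $\mathcal A:\mathbb R^m\to\mathbf L^p(\mathbb R^D)$,*

$$\sup_{\gamma\in\mathcal G^r_R}\|F_\gamma-\mathcal A(\mathcal I\gamma)\|_p\ge c\,m^{-(r+\beta)/(D-1)}.$$

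**Proof:** For a suitable $n\asymp m^{1/(D-1)}$ with $n\geq1$, there are points $x_1,\dots,x_{2m}\in\mathbb S$ at mutual distances greater than $4/n$. The functions $u_i(x)=\chi(n(x-x_i))$ then have disjoint supports.

Let $a$ be an extreme point of the nonempty compact convex set

$$\Big\{a\in[-1,1]^{2m}\ ;\ \mathcal I\Big(\sum_ia_iu_i\Big)=0\Big\}.$$

At most $m$ coordinates of $a$ lie in $(-1,1)$. Otherwise we could perturb those coordinates in two opposite directions while keeping the $m$ linear constraints. So $u=\sum_ia_iu_i$ satisfies

$$\mathcal Iu=0,\qquad\int u^2\,d\mathfrak L\ge c,\qquad[u]_{n,q}\le C,\qquad\|u\|_{\mathbf C^r}\le Cn^r.$$

Lemma 6(1), with $\mu=u\mathfrak L$, gives $N_p(u)\ge cn^{-\beta}$.

For a small constant $c_1$, both functions $\gamma_\pm=1\pm c_1n^{-r}u$ belong to $\mathcal G^r_R$, and $\mathcal I\gamma_+=\mathcal I\gamma_-$. By Theorem 2, $\|F_{\gamma_+}-F_{\gamma_-}\|_p\ge cn^{-r-\beta}$. The method errs by at least half this amount on one of the two. □

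The real and imaginary parts of the harmonic coefficients of $\mathbf g$, and of its point values, are linear functionals of $\gamma$. So Theorem 15 applies to the methods of both [14] and [12]. The tapered reconstruction uses $m\asymp n^{D-1}$ such functionals, so the next theorem shows that it attains the bound.

**Theorem 16 (Smooth Spectral Densities)** *Let $r>0$ and $R\ge2$. For all large $n$, both reconstructions are defined throughout $\mathcal G^r_R$, and*

$$
\sup_{\gamma\in\mathcal G^r_R}\|F_\gamma-\widetilde F^{[n]}\|_p\asymp n^{-r-\beta},\qquad\sup_{\gamma\in\mathcal G^r_R}\|F_\gamma-F^{[n]}\|_p\asymp\Lambda_{n,p}\,n^{-r-\beta}.
$$

**Proof of the Upper Bounds:** For $\widetilde F^{[n]}$, combine (6) with Lemmas 6(3) and 5(3).

For $F^{[n]}$, note that $\|S_n\gamma\|_1\le\|\gamma\|_2\le R$. By Lemma 6(2), $N_2(\gamma-S_n\gamma)\to0$ uniformly over $\mathcal G^r_R$. So Lemma 11 and Theorem 2 give, for large $n$ and every $p$,

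$$\|F_\gamma-F^{[n]}\|_p\asymp N_p(\gamma-S_n\gamma).\tag{7}$$

Now $\gamma-S_n\gamma=(I-S_n)(\gamma-V_n\gamma)$, and $\Lambda_{n,p}\ge1$ because $S_n1=1$. By Lemma 5(3), $\|\gamma-S_n\gamma\|_p\le C\Lambda_{n,p}n^{-r}$. Apply Lemma 6(2).

**Proof of the Lower Bounds:** By Theorem 15, both suprema are at least $cn^{-r-\beta}$. It remains to obtain the factor $\Lambda_{n,p}$ in the second.

Choose a real $f$ with $\|f\|_\infty\le1$ and $\|S_nf\|_p\ge\frac12\Lambda_{n,p}$. By Lemma 5(1), $\gamma=1+c_1n^{-r}V_{2n}f$ lies in $\mathcal G^r_R$ for a small constant $c_1$. Since $S_nV_{2n}=S_n$,

$$\gamma-S_n\gamma=c_1n^{-r}(V_{2n}f-S_nf).$$

This is a polynomial of degree at most $2n$. Its $\mathbf L^p$ norm is at least $c_1n^{-r}(\frac12\Lambda_{n,p}-C_0)$, where $C_0$ bounds the operators $V_{2n}$ on $\mathbf L^\infty$. If $\Lambda_{n,p}\ge4C_0$, the result follows from (7) and Lemma 6(2). Otherwise it follows from the bound $cn^{-r-\beta}$ already obtained. □

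For $p\le2$ we have $\Lambda_{n,p}=1$, since $S_n$ is an orthogonal projection that fixes constants. The number $\Lambda_{n,\infty}$ is the classical Lebesgue constant. It has order $\log n$ for $D=2$ and order $n^{(D-2)/2}$ for $D\ge3$ [17, (4.5.3) and Theorem 7.34]. This gives the table in the Introduction.

For $2<p<\infty$ we do not evaluate $\Lambda_{n,p}$. Hölder's inequality gives $\Lambda_{n,p}\le\Lambda_{n,\infty}^{1-2/p}$, so the error of $F^{[n]}$ is $\mathcal O(n^{-r-\alpha-D/2})$ throughout that range.

## 5 Approximation by Atoms

Let $\Gamma\ge0$ be nondegenerate. Let $e_m(\Gamma,p)$ be the infimum of $\|F_\Gamma-F_{\Gamma',b}\|_p$ over all $b\in\mathbb R^D$ and all nondegenerate $\Gamma'\ge0$ supported on at most $m$ points.

**Theorem 17** *Let $\Gamma\in\mathcal M_K$ be nonnegative, and let $p\in[1,\infty]$.*

1. *$e_m(\Gamma,p)\le Cm^{-\beta/(D-1)}$ for $m\ge m_0(K)$.*
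2. *If $\Gamma$ is not singular relative to $\mathfrak L$, then $\liminf_{m\to\infty}m^{\beta/(D-1)}e_m(\Gamma,p)>0$.*

**Proof of Part 1:** Let $n=2^J$. We work with the half-open dyadic cubes of $\mathbb R^D$ that meet $\mathbb S$. A cube of side $2^{-k}$ has **level** $k$, and is **light** if

$$\Gamma(Q)\le Kn^{-D-\alpha}2^{k(\alpha+1)}.$$

Start with the $\mathcal O(n^{D-1})$ cubes of level $J$, and repeatedly subdivide every cube that is not light. All cubes of sufficiently high level are light, so the process stops. At most $n^{D+\alpha}2^{-k(\alpha+1)}$ cubes of level $k$ are subdivided, and the sum of these numbers over $k\ge J$ is at most $2n^{D-1}$. We obtain a family $\mathcal Q$ of at most $Cn^{D-1}$ disjoint light cubes covering $\mathbb S$.

For each $Q\in\mathcal Q$, Carathéodory's theorem provides a nonnegative measure $\Gamma'_Q$, supported on at most $C$ points of $\overline Q\cap\mathbb S$, with the same moments as $\Gamma|_Q$ up to degree $D+3$. Put

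$$\Gamma'=\sum_{Q\in\mathcal Q}\Gamma'_Q,\qquad\mu_Q=\Gamma|_Q-\Gamma'_Q,\qquad\mu=\Gamma-\Gamma'.$$

Let $Q\in\mathcal Q$ have level $k$. Apply (1) directly when $k\le j$. When $k>j$, first subtract from the kernel its Taylor polynomial of degree $D+3$ at a point of the convex set $\overline Q\cap\mathbb B$. In both cases,

$$
|W_j\mu_Q(x)|\le C\,\Gamma(Q)\,2^{j(D-1)}\min\{1,2^{(j-k)(D+4)}\}\big(1+2^j\operatorname{dist}(x,Q)\big)^{-D-1}.\tag{8}
$$

**Claim 1:** $N_\infty(\mu)\le Cn^{-\alpha-D}$.

**Proof:** The sum of the last factor of (8) over all cubes of level $k$ is at most $C\max\{1,2^{(k-j)D}\}$. Since the cubes of $\mathcal Q$ are light,

$$\|W_j\mu\|_\infty\le Cn^{-D-\alpha}2^{j(D+\alpha)}\sum_{k}2^{(k-j)(\alpha+1)}\min\{1,2^{-4(k-j)}\}.$$

The last sum is bounded, because $0<\alpha+1<4$. □ [Claim 1]

**Claim 2:** $N_1(\mu)\le Cn^{-\alpha}$.

**Proof:** For $j\le J$, every cube of $\mathcal Q$ has diameter at most $\sqrt D\,2^{-j}$. Integrating (8) over $\mathbb S$ and summing over $Q$ gives $\|W_j\mu\|_1\le C2^{(j-J)(D+4)}$. For $j>J$, we have $\|W_j\mu\|_1\le C\|\mu\|\le C$. Multiply by $2^{-j\alpha}$ and sum. □ [Claim 2]

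The measure $\Gamma'$ has the same mass as $\Gamma$. By Lemma 11, it lies in $\mathcal M_{2K}$ for large $n$. Let $G=F_\Gamma-F_{\Gamma'}$. By Hölder's inequality, Theorem 2 and the two claims,

$$\|G\|_p\le\|G\|_1^{1/p}\|G\|_\infty^{1/q}\le Cn^{-\alpha/p-(\alpha+D)/q}=Cn^{-\beta}.$$

The measure $\Gamma'$ has at most $C_2n^{D-1}$ atoms, for some constant $C_2$. Take the largest $J$ for which this bound is at most $m$.

**Proof of Part 2:** Suppose that, along a subsequence, admissible pairs $(\Gamma_m,b_m)$ satisfy $\|F_\Gamma-F_{\Gamma_m,b_m}\|_p=o(m^{-\beta/(D-1)})$.

We first check that Theorem 2 applies. The corresponding laws converge vaguely to a probability measure, hence weakly. So $\mathbf i\langle b_m,\xi\rangle+\Phi_{\Gamma_m}(\xi)\to\Phi_\Gamma(\xi)$ uniformly on $\mathbb B$ [16, Lemma 7.7]. Integrating the real parts over $\mathbb S$ shows that $\Gamma_m(\mathbb S)\to\Gamma(\mathbb S)$. Thus $\Gamma_m\in\mathcal M_{2K}$ for large $m$. The imaginary parts then show that $b_m$ is bounded. By Theorem 2,

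$$N_p(\Gamma-\Gamma_m)=o(m^{-\beta/(D-1)}).\tag{9}$$

Since $\Gamma$ is not singular, there are $a>0$ and $X\subset\mathbb S$ with $\mathfrak L(X)>0$ and $\Gamma\ge a\mathfrak L|_X$. Let $n=C_3m^{1/(D-1)}$. Choose $C_3\geq1$, depending on $X$, so that the points of $\mathbb S$ within $2/n$ of any $m$ given points have $\mathfrak L$-measure at most $\frac12\mathfrak L(X)$.

Take the indicator of $\{x\in\mathbb R^D;\ \operatorname{dist}(x,\operatorname{supp}\Gamma_m)>1/n\}$, and convolve it with a standard mollifier of radius $1/n$. The resulting function $u$ satisfies $0\le u\le1$ and $[u]_{n,q}\le C$. It vanishes on $\operatorname{supp}\Gamma_m$, and equals $1$ at distance more than $2/n$ from that set. By Lemma 6(1),

$$\tfrac12a\,\mathfrak L(X)\le\int u\,d(\Gamma-\Gamma_m)\le Cn^\beta N_p(\Gamma-\Gamma_m).$$

This contradicts (9). □

## Conclusion

On bounded, uniformly nondegenerate families, the map from spectral measures to stable densities is bi-Lipschitz from $B_{p,p}^{-\alpha-D/q}(\mathbb S^{D-1})$ to $\mathbf L^p(\mathbb R^D)$ (Theorem 2). Approximating a stable density is therefore equivalent, up to constants, to approximating its spectral measure in one explicit norm.

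For a $\mathbf C^{2M}$ spectral density, the reconstruction of Pivato and Seco has worst-case uniform error of order $n^{-2M-\alpha-D/2-1}$, with an extra logarithm in the plane. Multiplying its $k$th term by $h(k/n)$ lowers this to $n^{-2M-\alpha-D}$ (Theorem 16). No method using as many linear measurements achieves a better order (Theorem 15).

Atomic approximations cannot exploit smoothness in this way. Their best error has order $m^{-(\alpha+D/q)/(D-1)}$ for every nonzero spectral density, however smooth (Theorem 17).
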